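# Sleet: A Complete Incorrectness Logic for Safety and Liveness Bugs under the OCaml Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incorrectness logic turns a bug report into a proof that the bug exists. Mizzle, the logic of Moine, Westrick and Tassarotti, is sound and complete for concurrent higher-order programs, but only for finite, sequentially consistent executions.

We present Sleet, a separation logic that removes both restrictions. Under the operational OCaml memory model of Dolan et al., Sleet is sound and complete for reachability, and for trace properties of infinite executions that are fair to both threads and memory. Completeness assumes that the program has no hard-coded locations and that the property is invariant under renaming. For infinite executions, it allows arbitrary mathematical invariants. A bug with k weak accesses needs at most k additional memory layers in its proof, and k = 0 gives back Mizzle's rules.

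For explicitly given finite-state programs with a fixed set of threads and cells, we show that every reachability bug and every ω-regular liveness bug has a finite certificate of at most exponential length. Deciding whether such a bug exists is PSPACE-complete. Our proofs are on paper.

## 1 Introduction

A bug report that cannot be reproduced is hard to tell from a wrong one. Incorrectness logic [O'Hearn 2020] offers a remedy, since a derivation proves that the reported behavior can occur. Moine, Westrick and Tassarotti [2026] propose to demand such a derivation from language models that report bugs. For this purpose they introduce Mizzle, a logic for concurrent OCaml. Their main theorem is that Mizzle is sound and complete: every finite, sequentially consistent (SC) execution of a location-free program is matched by a derivation, up to a renaming of locations.

Two kinds of real bugs fall outside this theorem. The first kind needs a relaxed memory access, and the authors of Mizzle leave it as future work. The second kind, which includes hangs, livelocks and starvation, needs an infinite execution. The two interact. Under relaxed memory, a correct waiting loop can run forever by rereading a stale value, even with a fair scheduler. A certificate of a hang should exclude this, and yet allow the stale reads that cause real hangs.

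We present Sleet, a logic that certifies both kinds of bugs. Our contributions are the following.

- **Soundness and completeness under the OCaml memory model** [Dolan et al. 2018], for a higher-order language with allocation and fork (Theorems 4.3 and 4.4). They cover every renaming-invariant property of the threads, the latest heap values and the trace of a reachable state. They also cover every renaming-invariant trace property of fair infinite executions.
- **Bounds on the cost of relaxed memory.** An execution with k weak accesses needs at most k additional layers. A cell that takes d values needs at most d + 2 entries in its assertion, however long the execution is. Lemmas derived with the SC rules can be reused inside relaxed proofs (Proposition 4.1).
- **Finite certificates for finite-state programs** (Theorem 5.1). For explicitly given programs without allocation or fork, reachability and fair ω-regular liveness are PSPACE-complete. By contrast, reachability is non-primitive recursive under TSO [Atig et al. 2010] and undecidable under release/acquire [Abdulla et al. 2019].

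Sleet has limitations. Unlike Mizzle, it is not mechanized, and we report no experiments. We treat the core language presented in the Mizzle paper and the core memory model, without the additions of the OCaml manual. For unrestricted programs, a proof about an infinite execution may use an arbitrary family of assertions as its invariant. Some such concession is necessary, as non-termination is not recursively enumerable.

## 2 Key Ideas

We start with a bug that is both relaxed and infinite (§2.1). We show how Sleet reaches the bad state (§2.2) and proves that the program stays there (§2.3). We then state two instances of the main theorems (§2.4).

### 2.1 A Lost Wake-Up

```ocaml
let waiting = ref false and ready = ref false
and go = Atomic.make false in
fork (ready := true; if !waiting then Atomic.set go true);
waiting := true;
if not !ready then while not (Atomic.get go) do () done
```

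Under SC, every fair execution of this program terminates. Indeed, if the parent reads `false` from `ready`, then the child later reads `true` from `waiting` and sets `go`. Under the OCaml model both reads may return `false`, and the parent spins forever.

### 2.2 Sleet at a Glance

As in Mizzle, the user owns an assertion for each thread and chooses which thread steps next. Sleet adds *layers*. The writes to a cell are divided into consecutive groups, each named by a rational *label*. The assertion

waiting ↦ {0 ↦ false, 1 ↦ true}

gives the last value written in layers 0 and 1. Each layer behaves like an SC cell, in which a store overwrites the previous value.

A thread assertion carries a *bound* K. The thread may load from or store to any layer q ≥ K(a) of a cell a. A store raises K(a) to q, a load leaves it unchanged, and atomic operations join bounds. A proof that stays in layer 0 is an SC proof.

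In our example, the parent stores `true` in layer 1 of `waiting` and reads `false` from `ready`. The child, whose bound is still zero, stores in layer 0 of `ready`, loads `false` from layer 0 of `waiting`, and finishes. Omitting headers, the trace and zero annotations, we have reached

Γ = thread^K π₀ spin ∗ thread π₁ () ∗ waiting ↦ {0 ↦ false, 1 ↦ true} ∗ ready ↦ true ∗ go ↦ false,

where K(waiting) = 1 and spin is the while loop.

### 2.3 Proving a Hang with Sleet

A proof of divergence describes an infinite sequence of rounds. Each round must meet two conditions.

1. Every unfinished thread takes a step.
2. By the end of the round, the bound of every unfinished thread has reached the layers that were topmost at its start.

In the example, one iteration of the loop leads from Γ back to Γ. The parent has stepped and its bound is at the top of every cell, so the hang is certified.

Now suppose that a thread waits on a non-atomic flag which another thread has already set. To read `false` again, it must keep its bound below the layer that holds `true`. The second condition then fails, and the false alarm is rejected.

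### 2.4 Soundness and Completeness

We write Γ ⇛ Φ when the rules lead from Γ to the assertion Φ, and start(e) for the assertion that describes the initial state of e. The following are instances of Theorems 4.3 and 4.4.

**Corollary 2.1 (Safety bugs).** *Let e contain no locations. Let P be stuckness, the presence of a race, or non-linearizability of a location-free history. Then start(e) ⇛ witness P if and only if e can reach P under the OCaml model. Histories may contain locations if the sequential specification is invariant under permutations of locations.*

**Corollary 2.2 (Liveness bugs).** *Let e contain no locations. Let Ψ be the set of all traces, or the set of traces in which some call has no matching return. Then start(e) ⇛ forever Ψ if and only if e has a fair infinite execution under the OCaml model whose trace is in Ψ.*

## 3 Syntax and Semantics

We describe the steps of a thread (§3.1), their effect on memory (§3.2), and the properties to be certified (§3.3).

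### 3.1 Syntax

A *name* is a location ℓ or a thread identifier π, each drawn from a countably infinite set. A *cell* a is a pair (ℓ, i) of a location and an offset. A *header* η consists of a tag and a size. An expression contains finitely many locations and no thread identifiers.

We use the language only through a transition relation e —α→ e′. The *actions* α are:

- τ, a pure step;
- hdr(ℓ, η), which inspects a header;
- emit v, which extends the trace;
- rd(a, v) and wr(a, v), the non-atomic accesses;
- get(a, v), an atomic read, and upd(a, v, w), which atomically reads v and writes w;
- fork e_f, which creates a thread;
- new(ℓ, η, v⃗), which creates a block with fields v⃗.

We assume three properties.

- **(L1)** Values have no transitions. A thread whose expression is a value is *finished*.
- **(L2)** Permutations of locations preserve transitions and values.
- **(L3)** Every location in α or e′ occurs in e or in the value read by α. The one exception is that new(ℓ, η, v⃗) may introduce ℓ as its first argument and in e′.

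Mizzle's language, MizzleLang, is a call-by-value λ-calculus with these operations, and it has these properties by inspection. A load has one transition for every value v, and returns v. An atomic store of w performs upd(a, v, w) for any v. A compare-and-set performs upd on success and get on failure. An allocation has one transition for every ℓ, and returns ℓ.

We write (ℓ, i) where Mizzle writes ℓ + i, and we name threads where Mizzle numbers them. Programs cannot observe either change, since out-of-bounds accesses are stuck.

### 3.2 Semantics

A *timestamp* is a non-negative rational. A *history* H is a finite non-empty map from timestamps to values, and last H is its greatest timestamp. A *view* maps cells to timestamps and is zero on all but finitely many cells. Views are ordered pointwise, with join ⊔.

A configuration c consists of:

- finitely many threads, each with an expression and a view;
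- finitely many blocks, each with a header;
- a history and a view for each cell of these blocks;
- a trace θ, which is a list of values.

A thread with expression e and view V steps to e′ when e —α→ e′ and the condition in Figure 1 holds. An accessed cell a must be allocated, and (H, W) denotes its history and view.

| Action | Condition | Effect |
|---|---|---|
| τ | none | none |
| hdr(ℓ, η) | ℓ has header η | none |
| emit v | none | θ := θ·v |
| rd(a, v) at t | V(a) ≤ t and H(t) = v | none |
| wr(a, v) at t | V(a) < t and t ∉ dom H | H := H[t ↦ v], V := V[a ↦ t] |
| get(a, v) | H(last H) = v | V := V ⊔ W |
| upd(a, v, w) | H(last H) = v | H := H[last H ↦ w], and V, W both become V ⊔ W |
| fork e_f | π′ is fresh | new thread π′ with e_f and V |
| new(ℓ, η, v⃗) | ℓ is fresh | new block with header η, and cell (ℓ, i) gets ({0 ↦ vᵢ}, V) |

*Figure 1. The memory model.*

In OCaml, a cell is accessed either always atomically or never. For such programs, Figure 1 is the model of Dolan et al. [2018], with allocation, fork and compare-and-set as in Cosmo [Mével et al. 2020]. MizzleLang also permits mixed accesses, which is why we give every cell both a history and a view.

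A configuration is *initial* if its views are zero, its histories have domain {0}, its trace is empty, and every location it mentions is allocated. An example is init(e), which has one thread running a location-free e and an empty heap. We fix an initial configuration c₀, from which all executions start. Induction on executions gives three invariants.

- **(I1)** Every location mentioned in a configuration is allocated.
- **(I2)** Every history contains the timestamp 0. For every view U, the timestamp U(a) is in the history of a if a is allocated, and is 0 otherwise.
- **(I3)** The domain of a history only grows. An entry that is not last never changes its value and never becomes last.

A non-atomic access at t is *weak* if t < last H just before the access.

The *surface* surf(c) consists of the expressions of the threads, the headers, the trace, and the value H(last H) of each cell. It is a configuration of Mizzle's semantics. On surfaces, the executions with no weak access are exactly the SC executions. Indeed, by (I2) a thread can always read at last H and write above it.

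### 3.3 Fairness and Properties

An infinite execution is *thread-fair* if every thread finishes or takes infinitely many steps.

It is *memory-fair* if, for every cell a and every timestamp t that ever appears in its history, only finitely many non-atomic accesses to a are at a timestamp below t. This is the prefix-finiteness condition of Lahav et al. [2021], stated with timestamps. It is an addition to the model of Dolan et al.

An execution is *fair* if it is thread-fair and memory-fair. Its trace is the limit of its finite traces, and may be finite or infinite.

A *renaming* is an injective partial map that sends locations to locations and thread identifiers to thread identifiers, and is the identity on the names of c₀. A set of surfaces or traces is *closed* if, with each element x, it contains ρx for every renaming ρ defined on the names of x.

Stuckness and races are closed by (L2). The other properties of §2.4 are closed by their definitions.

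## 4 The Sleet Program Logic

We give the rules (§4.1) and the two ways of ending a proof (§4.2). We then prove soundness (§4.3) and completeness (§4.4).

### 4.1 Reasoning Rules

A *label* is a non-negative rational. A *bound* K or L maps cells to labels and is zero on all but finitely many cells. A *stack* B is a finite non-empty map from labels to values, and top B is its greatest label. The *atoms* are

thread^K π e,  a ↦^L B,  header ℓ η,  trace θ,  moved π.

The last atom is a *receipt*, which records that π has taken a step. A *context* Γ or Δ is a finite multiset of atoms, and ∗ is multiset union. An *assertion* Φ or Ξ is a set of contexts.

A rule Δ ⇝ Ξ consumes Δ and returns some member of Ξ, which the user does not choose. We omit braces around singletons. Every *step rule* has the form

thread^K π e ∗ Δ ⇝ thread^K′ π e′ ∗ Δ′ ∗ moved π,  provided e —α→ e′,

with the parameters of Figure 2.

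| Rule | α | Δ | Condition | K′ | Δ′ |
|---|---|---|---|---|---|
| Pure | τ | empty | none | K | empty |
| Header | hdr(ℓ, η) | header ℓ η | none | K | Δ |
| Emit | emit v | trace θ | none | K | trace θ·v |
| Load | rd(a, v) | a ↦^L B | q ≥ K(a), B(q) = v | K | Δ |
| Store | wr(a, v) | a ↦^L B | q ≥ K(a) | K[a ↦ q] | a ↦^L B[q ↦ v] |
| Get | get(a, v) | a ↦^L B | B(top B) = v | K ⊔ L | Δ |
| Update | upd(a, v, w) | a ↦^L B | B(top B) = v | K ⊔ L | a ↦^(K⊔L) B[top B ↦ w] |
| Fork | fork e_f | empty | π′ ∉ A | K | thread^K π′ e_f |
| New | new(ℓ, η, v⃗) | empty | ℓ ∉ A | K | header ℓ η, and (ℓ, i) ↦^K {0 ↦ vᵢ} for each i |

*Figure 2. Step rules. The user chooses the label q.*

Only Fork and New have more than one outcome. In these rules the user chooses a finite set A of names, and there is one outcome for each π′ or ℓ outside A. The rule New requires a transition e —new(ℓ, η, v⃗)→ e′_ℓ for each such ℓ. This is cofinite quantification [Aydemir et al. 2008], and it replaces Mizzle's tokens for distinguishing locations.

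There are three *structural rules*.

- **Raise** replaces the bound of one thread or points-to atom by a larger bound.
- **Forget** removes from one stack an entry other than the top one.
- **Discard** removes one receipt.

The relation Γ ⇛ Φ is the least relation such that:

- Γ ⇛ Φ if Γ ∈ Φ;
- Γ ∗ Δ ⇛ Φ if Δ ⇝ Ξ is a rule and Γ ∗ Δ′ ⇛ Φ for every Δ′ ∈ Ξ.

By induction, derivations can be framed and composed in sequence. If we put goal = {Γ : Γ ⇛ Φ}, every rule takes Mizzle's continuation-passing form Δ ∗ (Ξ −∗ goal) ⊢ goal. Unlike Mizzle, Sleet is linear: no atom other than a receipt is ever dropped.

Call a context *plain* if its bounds are zero and its stacks have the form {0 ↦ v}. The instances of Figure 2 between plain contexts are Mizzle's step rules, except that they are stated cell by cell, issue receipts, and quantify cofinitely. A lemma proved with them, such as the specification of a lock, remains available in the middle of a relaxed proof.

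**Proposition 4.1 (Reuse of SC lemmas).** *Fix a bound K and, for each cell a, a finite map S_a from labels below K(a) to values. On plain contexts, let ⟦·⟧ replace every bound by K, and the stack {0 ↦ v} of a by S_a[K(a) ↦ v]. If Δ ⇛ Φ has a derivation through plain contexts, then ⟦Δ⟧ ⇛ ⟦Φ⟧.*

*Proof.* We translate each rule. Load and Store use q = K(a), which is the top label of a. Bounds stay equal to K because K[a ↦ K(a)] = K ⊔ K = K. In New, we add to A the locations on which K is non-zero. This only removes outcomes, and it ensures that the new cells have K(a) = 0 and S_a empty. The other rules translate directly. ∎

### 4.2 Defining Incorrectness

We write start(c₀) for the plain context with one atom for each thread, cell and header of c₀, and the atom for the empty trace. We abbreviate start(init(e)) to start(e).

**Finite bugs.** Suppose that Γ has exactly one trace atom and at most one atom for each thread, cell and header. Then Γ determines a surface surf(Γ), in which a cell with stack B has the value B(top B). For a set P of surfaces, we define

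witness P = {Γ : surf(Γ) is defined and belongs to P}.

**Infinite bugs.** Let moved(Γ) consist of one receipt for each unfinished thread of Γ. We say that Γ′ *catches up with* Γ if K(a) ≥ top B for every unfinished thread^K π e in Γ′ and every a ↦^L B in Γ.

Let Ψ be a set of finite or infinite traces. A *recurrence for Ψ* consists of a set X, a relation R on X, and contexts Γ_x for x ∈ X. Each Γ_x has no receipt, at least one unfinished thread, and one trace atom, trace θ_x. We require:

- **(R1)** Γ_x ⇛ {Γ_y ∗ moved(Γ_x) : x R y} for every x.
- **(R2)** If x R y, then Γ_y catches up with Γ_x.
- **(R3)** If x R y, then θ_x is a prefix of θ_y. Along every infinite R-chain, the limit of the traces is in Ψ.

The assertion forever Ψ is the set of contexts Γ_x of recurrences for Ψ. In §2.3, the set X has one element.

### 4.3 Soundness of Sleet

A *labelling* λ of a configuration gives each cell a a non-decreasing map λ_a from the timestamps of its history to labels, with λ_a(0) = 0. *Layer q* of a is the set of its timestamps with label q.

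For a view U, let λU be the bound a ↦ λ_a(U(a)), taken to be zero on unallocated cells. It is defined by (I2). Monotonicity gives λ(U ⊔ U′) = λU ⊔ λU′.

We write (c, λ) ⊨ Γ when the following hold.

1. Apart from receipts, Γ consists of the trace and headers of c, one atom for each thread of c, and one atom for each cell of c.
2. For thread^K π e, thread π has expression e and a view V with λV ≤ K.
3. For a ↦^L B, where a has history H and view W, we have λW ≤ L and top B = λ_a(last H). For each q ∈ dom B, layer q is non-empty and its greatest timestamp holds B(q).

These conditions imply surf(Γ) = surf(c). They hold for c₀ and start(c₀), with the only possible labelling.

**Lemma 4.2.** *Let c be reachable, let (c, λ) ⊨ Γ ∗ Δ, and let Δ ⇝ Ξ be a rule. Then (c′, λ′) ⊨ Γ ∗ Δ′ for some Δ′ ∈ Ξ, some c′, and some extension λ′ of λ, where:*

- *for a structural rule, c′ = c;*
- *for a step rule on π, c′ results from one step of π;*
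- *for Load or Store on a with label q, the timestamp of this step is at least every timestamp of a in c whose label is at most q.*

*Proof.* The structural rules only weaken the conditions on c. Pure, Header and Emit are immediate. For the other rules, let V be the view of π and K its bound.

For Load and Store, let s be the greatest timestamp of a whose label is at most q. It exists because λ_a(0) = 0. Since λ_a(V(a)) ≤ K(a) ≤ q, we have V(a) ≤ s.

*Load.* Layer q is non-empty, so s is its greatest timestamp and holds B(q). The thread reads at s.

*Store.* Choose a rational t > s that is below the next timestamp of the history, if there is one. The thread writes at t, and we extend λ_a by t ↦ q. This map is still non-decreasing, and λ′(V[a ↦ t]) ≤ K[a ↦ q]. The timestamp t is now the greatest in layer q, and the other layers are unchanged. The last timestamp has label max(top B, q), as required.

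*Get and Update.* The timestamp last H is the greatest in layer top B, so it holds B(top B) and the step is enabled. An update changes the value at this timestamp only. Finally, λ(V ⊔ W) ≤ K ⊔ L.

*Fork and New.* Choose a name outside A that is fresh for c, and take the corresponding outcome. The new thread or cells have view V, and λV ≤ K. ∎

By induction on derivations, we obtain the following consequence. If c is reachable, (c, λ) ⊨ Γ and Γ ⇛ Φ, then some branch of the derivation is matched rule by rule, as in the lemma, by a finite execution from c. This execution ends in a pair (c′, λ′) that satisfies a member of Φ.

**Theorem 4.3 (Soundness).** *Let c₀ be initial, and let P and Ψ be arbitrary.*

1. *If start(c₀) ⇛ witness P, then some reachable configuration has its surface in P.*
2. *If start(c₀) ⇛ forever Ψ, then some fair infinite execution has its trace in Ψ.*

*Proof.* Part 1 is the consequence just stated.

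For part 2, we first reach a configuration that satisfies a context Γ_{x₀} of a recurrence. Applying (R1) repeatedly gives a chain x₀ R x₁ R ⋯ and an execution divided into rounds, where round j starts with Γ_{x_j}. The labelling is only ever extended.

The context Γ_{x_j} has no receipts, and only step rules create them. Hence every thread that is unfinished at the start of round j steps during that round. There is at least one such thread. So the execution is infinite and thread-fair. Its trace is in Ψ by (R3).

For memory fairness, let t be a timestamp of a, present at the start of round j. Let q be the top label of a in Γ_{x_j}, so that λ_a(t) ≤ q. By (R2), every unfinished thread has K(a) ≥ q at the start of round j + 1. This remains true afterwards, because no rule lowers the bound of a thread and a child inherits the bound of its parent. Every later Load or Store on a therefore uses a label at least λ_a(t). By Lemma 4.2, its timestamp is at least t. So only finitely many accesses to a are below t. ∎

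### 4.4 Completeness of Sleet

**Theorem 4.4 (Completeness).** *Let c₀ be initial, and let P and Ψ be closed.*

1. *If a finite execution E ends with a surface in P, then start(c₀) ⇛ witness P.*
2. *If a fair infinite execution E has its trace in Ψ, then start(c₀) ⇛ forever Ψ.*

*In both cases the proof can be chosen so that the following hold along each of its paths, up to renaming.*

- *(a) If E has finitely many weak accesses, of which k_a are to the cell a, then the only labels used for a are 0, 1, …, k_a.*
- *(b) If a cell holds only d distinct values during E, then its stack never has more than d + 2 entries.*

For a finite SC execution, (a) says that all contexts are plain. This case is the analogue of Mizzle's completeness theorem. Note that P need not be preserved by adding threads or cells. For example, it may state that all threads have finished.

As in Mizzle, we follow E with a *mirror* context and a growing renaming. Our mirror, however, depends on the future of E as well as on the current configuration. We write E as c₀ → c₁ → ⋯, where step n leaves cₙ. When the cell is clear, Hₙ is its history in cₙ.

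**Normalizing reads.** We first change every non-atomic read so that it uses the greatest timestamp that currently holds the value read. A read does not modify any view, so the configurations of E stay the same. Timestamps of reads only increase, so memory fairness is preserved and no access becomes weak.

**Choosing layers.** Let T_a be the set of all timestamps that ever appear in the history of a. We choose non-decreasing maps λ_a from T_a to labels, with λ_a(0) = 0, such that:

> (†) If a non-atomic access to a is at t, and s > t is in the history at that moment, then λ_a(s) > λ_a(t).

If E has infinitely many weak accesses, we take the identity.

Otherwise, for each weak access to a, say at t, we put in a set C_a the least timestamp above t in the history at that moment. We let λ_a(t) be the number of elements of C_a that are at most t. In the situation of (†), the access is weak and contributes an element of (t, s], so (†) holds. All elements of C_a are positive, so λ_a(0) = 0. The labels lie in {0, …, k_a}.

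**Floors.** For a cell a of cₙ, let fₙ(a) be the greatest t ∈ dom Hₙ such that every non-atomic access to a from step n onwards is at a timestamp at least t. It exists because 0 qualifies. Put fₙ(a) = 0 for unallocated cells.

By (I3), fₙ ≤ fₙ₊₁. If E is memory-fair, then for each t ∈ T_a we have fₙ(a) ≥ t for all large n.

**Needed timestamps.** A timestamp t ∈ dom Hₙ is *needed at n* if it is last in Hₙ, or if some non-atomic read of the cell from step n onwards is at t. We use three facts.

- **(N1)** A timestamp needed at n is the greatest of its layer in Hₙ. This is clear for the last timestamp. For the others it follows from (†), applied to the later read, and (I3).
- **(N2)** A timestamp of Hₙ that is needed at n + 1 is needed at n. This follows from (I3).
- **(N3)** Two distinct timestamps needed at n, neither of them last, hold different values. Otherwise they would hold the same value forever by (I3), and no normalized read would use the smaller one.

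**The mirror.** Define

Bₙ(a) = {λ_a(t) ↦ Hₙ(t) : t is needed at n}.

This is a stack by (N1), and its top label is λ_a(last Hₙ). By (N3), it has at most d + 1 entries if a holds only d values.

The context Mₙ consists of the trace and headers of cₙ, together with:

- thread^K π e with K = λ(V ⊔ fₙ), for each thread π with expression e and view V;
- a ↦^L Bₙ(a) with L = λ(W ⊔ fₙ), for each cell a with view W.

Thus M₀ = start(c₀) and surf(Mₙ) = surf(cₙ). Renamings act on contexts, including on the cells at which bounds are non-zero.

**Lemma 4.5.** *Let step n be taken by π, and let ρ be a renaming whose domain is the set of names of cₙ. Then*

ρMₙ ⇛ {ρ′Mₙ₊₁ ∗ moved ρ(π) : ρ′ is a renaming that extends ρ to the names of cₙ₊₁}.

*Proof.* Call a context *sufficient* if it differs from Mₙ₊₁ ∗ moved π only by having smaller bounds, or additional stack entries below the top. Finitely many uses of Raise and Forget turn a sufficient context into Mₙ₊₁ ∗ moved π.

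We show that one step rule leads from Mₙ to a sufficient context. Unchanged views cause no difficulty, since fₙ ≤ fₙ₊₁. Nor do unchanged histories, by (N2). Let V be the view of π and K = λ(V ⊔ fₙ).

*Pure, header and emit steps.* We apply the rule of the same name.

*A read of a at t.* Let q = λ_a(t). We have t ≥ V(a) by Figure 1, and t ≥ fₙ(a) by the definition of floors. Hence q ≥ K(a). The timestamp t is needed at n, so Bₙ(a) maps q to the value read. Load applies.

*A write of v to a at t.* Again q = λ_a(t) ≥ K(a), so Store applies. The new bound satisfies K[a ↦ q] ≤ λ(V[a ↦ t] ⊔ fₙ₊₁). The new stack Bₙ(a)[q ↦ v] has top label λ_a(last Hₙ₊₁).

It remains to show that this stack contains Bₙ₊₁(a). Let s be needed at n + 1. If s = t, its entry is q ↦ v. Otherwise s is needed at n by (N2), and it suffices to show that λ_a(s) ≠ q. For s > t, this is (†). For s < t, it is (N1) at n + 1.

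*Atomic accesses.* The top entry of Bₙ(a) is Hₙ(last Hₙ), so Get or Update applies. The joined bound is λ(V ⊔ W ⊔ fₙ). An update changes the top entry of the stack and the last entry of the history in the same way. The other entries are covered by (N2).

In all these cases no name is created. We extend ρ to a permutation of names and apply it to the derivation, which is valid by (L2).

*Fork and allocation.* Let x be the name created by step n. It does not occur in Mₙ, by (I1) and (I2). We apply Fork or New to ρMₙ, with A the range of ρ. For each name y ∉ A of the same sort as x, the map ρ′ = ρ[x ↦ y] is a renaming.

For an allocation e —new(x, η, v⃗)→ e′, the name x occurs neither in e nor in v⃗, by (I1) and (L3). So (L2) gives the required transition ρe —new(y, η, ρv⃗)→ ρ′e′.

In cₙ₊₁, the new thread or cells have view V. The rule gives them the bound ρK, and K ≤ λ(V ⊔ fₙ₊₁). Hence the outcome for y is the image under ρ′ of a sufficient context. ∎

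*Proof of Theorem 4.4.* For part 1, we compose Lemma 4.5 along E, starting with the identity on the names of c₀. Every final context has as its surface a renaming of the final surface of E. Since P is closed, it lies in witness P.

For part 2, we choose checkpoints 0 = n₀ < n₁ < ⋯ such that, for every j:

- every thread that is unfinished at checkpoint j takes a step before checkpoint j + 1;
- f_{n_{j+1}}(a) ≥ last H_{n_j} for every cell a allocated at checkpoint j.

A configuration has finitely many threads and cells. So thread fairness and memory fairness, respectively, make these conditions true for all large enough n_{j+1}.

Let X be the set of pairs (j, ρ), where ρ is a renaming whose domain is the set of names of c_{n_j}. Put Γ_{(j,ρ)} = ρM_{n_j}, and let (j, ρ) R (j + 1, ρ′) when ρ′ extends ρ. Each of these contexts has an unfinished thread, since E is infinite.

For (R1), we compose Lemma 4.5 between two checkpoints and discard the surplus receipts. For (R2), the bound at a of every thread in M_{n_{j+1}} is at least

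λ_a(f_{n_{j+1}}(a)) ≥ λ_a(last H_{n_j}) = top B_{n_j}(a).

For (R3), traces grow along R, and the union of the renamings along an infinite chain is a renaming defined on all names of E. The limit trace is the image of the trace of E under this renaming, so it lies in the closed set Ψ. We have a recurrence for Ψ, and start(c₀) is its context of index (0, id).

Finally, every label used for a is a value of λ_a, which gives (a). A step rule adds at most one entry to Bₙ(a) before Forget restores the mirror, which gives (b). ∎

**Dropping fairness.** The proofs of Theorems 4.3 and 4.4 treat the two kinds of fairness independently. If we delete (R2) and the second condition on checkpoints, both theorems hold without memory fairness. If (R1) asks only for one receipt, from any thread, and we delete the first condition on checkpoints, they hold without thread fairness. The latter variant is the one suited to violations of lock-freedom.

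## 5 Finite Certificates

Under SC, a finite-state program has finitely many configurations, apart from its trace. Under the OCaml model its histories grow without bound. Theorem 4.4(b) shows that its assertions need not grow.

A *finite-state program* consists of an initial configuration, a finite set D of values, and an explicitly given finite transition system for each thread. The actions are τ, emit, rd, wr, get and upd, over D and the initial cells. Some states without outgoing transitions are declared finished. No name is ever created, so every renaming in §4 is the identity. Thus (L2), (L3) and closedness play no role.

A *reachability question* prescribes a control state for some of the threads, which defines P.

A *liveness question* is a nondeterministic automaton over D with two sets of states, F_fin and F_inf. It accepts a finite word if some run ends in F_fin, and an infinite word if some run visits F_inf infinitely often. This defines Ψ, and the question is whether some fair infinite execution has its trace in Ψ.

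**Shapes.** Without Fork and New, a derivation is a sequence of rule applications. Call a context *small* if each stack has at most |D| + 2 entries and all bounds are zero outside the program's cells. The labels *attached to* a cell a are 0, the labels in its stack, and the values at a of all bounds.

The *shape* of a context is obtained by erasing the trace and the receipts, and replacing each label by its rank among the labels attached to the same cell. The shape of a small context has polynomial size.

A *relabelling* g gives each cell an increasing bijection of the non-negative rationals, and acts on the labels attached to that cell. The rules only compare labels of the same cell, so relabellings preserve rules. They also preserve catching up. Two contexts of the same shape are related by a piecewise linear relabelling, up to traces and receipts.

**Lassos.** A *lasso* consists of two finite sequences of rule applications: a *stem* from start(c₀) to a context Γ, and a *loop* from Γ to Γ′ ∗ moved(Γ). We require that:

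- Γ and Γ′ have no receipts and have the same shape;
- Γ has an unfinished thread;
- Γ′ catches up with Γ.

Let θ₁ and θ₁θ₂ be the traces of Γ and Γ′. The lasso is *accepted* if the automaton can reach on θ₁ a state z such that one of the following holds:

- θ₂ is empty and z ∈ F_fin;
- θ₂ is non-empty and labels a path from z to z that visits F_inf.

**Theorem 5.1 (Finite certificates).** *Consider a finite-state program and a question, of total size N.*

1. *A reachability question has a positive answer if and only if start(c₀) ⇛ witness P has a derivation of length 2^poly(N) through small contexts.*
2. *A liveness question has a positive answer if and only if there is an accepted lasso of length 2^poly(N) through small contexts.*
3. *Both problems are PSPACE-complete.*

*Proof.* We first prove parts 1 and 2 without the length bounds. Part 1 then follows from Theorems 4.3 and 4.4(b).

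*From a lasso to an execution.* Take an accepted lasso, and a relabelling g that sends Γ to Γ′ up to the trace. Let Γ_j be g^j Γ with the trace θ₁θ₂^j. The rules only append to the trace and never inspect it. So applying g^j to the loop gives Γ_j ⇛ Γ_{j+1} ∗ moved(Γ_j), and Γ_{j+1} catches up with Γ_j.

The limit trace is θ₁ or θ₁θ₂^ω, and it is accepted. Thus the contexts Γ_j, with the successor relation, form a recurrence for Ψ. The stem reaches Γ₀, so Theorem 4.3 applies.

*From an execution to a lasso.* Take a fair infinite execution and an accepting run on its trace. Consider the contexts M_{n_j} in the proof of Theorem 4.4. They are small, so they have finitely many shapes. Hence infinitely many checkpoints share both a shape and a state of the run.

If the trace is finite, we choose two of these checkpoints after the last emission. Otherwise, we choose two between which the run takes a transition into F_inf. Lemma 4.5 and Discard give a stem up to the first checkpoint and a loop from there to the second. The loop has the required receipts because it contains a whole round. Its end catches up with its start because floors never decrease. This lasso is accepted, and all its contexts are small.

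*The search graph.* For a reachability question, the nodes are the shapes of small contexts. For a liveness question, a node also records a state of the automaton. Once the search has guessed that the loop begins, a node further records:

- the shape of Γ and the state z;
- for each cell, its top label in Γ, ranked together with the labels currently attached to it;
- the set of threads that have stepped during the loop;
- whether the loop has emitted a value, and whether it has visited F_inf.

An edge applies one rule. A rule introduces at most one new label per cell, and the edge specifies its position among the existing labels. The non-negative rationals are dense and have no maximum, so every such position can be realized in every context represented by the node. Paths in the graph therefore correspond to sequences of rule applications through small contexts, up to uses of Discard.

Nodes have polynomial size, and edges can be checked in polynomial space. Membership in witness P, and the conditions for an accepted lasso, can be read off a node. Guessing a path thus decides each problem in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. A shortest successful path has length 2^poly(N). Restoring the uses of Discard at most doubles this length, which proves the bounds in parts 1 and 2.

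*Hardness.* Acceptance by a linear bounded automaton is PSPACE-hard. One thread simulates such a machine by keeping the machine state and head position in its control state, and the tape in cells accessed with upd. Acceptance becomes reachability of one control state. For liveness, we give that state an emitting self-loop and let Ψ be the set of all infinite traces. ∎

## 6 Related Work

**Under-approximate logics for concurrency.** CISL [Raad et al. 2022] and CASL [Raad et al. 2023] bring incorrectness logic to concurrent programs, with an emphasis on thread-modular reasoning. Mizzle [Moine et al. 2026] is the closest work to ours. From it we take the thread assertions, the continuation-passing rules, the ghost trace, and the plan of proving completeness with a mirror up to renaming. We add layers and bounds, recurrences, and a mirror that is pruned according to the future of the execution.

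**Logics for relaxed memory.** Wehrheim, Bargmann and Dongol [2023] give a sound and complete incorrectness-style logic for a promising semantics. It concerns state reachability, and its assertions are event structures. Promises do not arise in the OCaml model. Sleet instead addresses higher-order code, allocation, thread creation and infinite executions.

Cosmo [Mével et al. 2020] is a correctness logic for the OCaml model. Its assertions give lower bounds on views, which exclude stale reads. Ours give upper bounds, which permit them.

**Non-termination and fairness.** Our recurrences descend from the recurrent sets of Gupta et al. [2008]. Raad, Vanegue and O'Hearn [2024] and Li, Zilberstein and Silva [2024] give program logics for non-termination. Tassarotti, Jung and Harper [2017] treat thread resources linearly so that no thread escapes a fairness obligation, and we borrow this idea.

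Memory fairness is due to Lahav et al. [2021], who also give a method for proving termination and non-termination of spinloops. Our rule Raise, together with catching up, plays the role of their fair propagation steps. Bargmann and Wehrheim [2026] use that notion in a calculus for proving that liveness properties hold.

**Complexity of verification.** Reachability for finite-state programs is PSPACE-complete under SC [Kozen 1977]. Under TSO it is non-primitive recursive, and repeated reachability is undecidable [Atig et al. 2010]. Under release/acquire it is undecidable [Abdulla et al. 2019], even without read-modify-writes [Conrado and Pavlogiannis 2026]. Abdulla et al. [2023] reduce liveness to reachability under a different notion of fairness.

For the OCaml model, Conrado et al. [2026] show that robustness, the absence of non-SC behavior, is in PSPACE. We know of no earlier complexity bound for reachability or fair liveness in this model. Passing to order types is a standard technique for constraints over dense orders [Demri and D'Souza 2007]. What makes it applicable here is the bound on stacks in Theorem 4.4(b).

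## 7 Discussion and Future Work

We presented Sleet, which extends the soundness and completeness of Mizzle to the OCaml memory model and to fair infinite executions. Two directions remain open.

**Mechanization.** Mizzle is built on Iris, which is affine, whereas (R1) and (R2) rely on a context that lists every thread and cell. An embedding of Sleet in Iris would need ghost state to account for them. It would then be possible to measure whether language models can produce these certificates as cheaply as SC ones.

**Other memory models.** The bound on stacks uses a specific feature of the OCaml model. A non-atomic read leaves the reader's view unchanged, so a newer write of a value can always stand in for an older one. This fails under release/acquire, where undecidability rules out any computable bound on the length of certificates. It would be interesting to know which intermediate models admit a theorem like Theorem 5.1.
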